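# Queueing Bandits with Adversarial Service: The Optimal Competitive Ratio and a Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a queue that uses one of $K$ servers in each slot and observes only that server's service. The service values are arbitrary numbers in $[0,1]$, fixed in advance. Arrivals are independent, lie in $[0,1]$, and have variance at least $\sigma^2>0$. We assume neither spare capacity nor stability.

We give a parameter-free policy whose time-averaged mean queue length is, at every horizon, at most $O(K/\sigma^2)$ times one plus that of the best server. The order $K$ is optimal, and with deterministic arrivals no finite factor is possible. The same policy achieves a horizon-free factor $e^{O(K/\sigma^2)}$ against a genie that chooses the best server for each candidate busy period. Against that genie a factor $e^{\Omega(\sqrt K)}$ is necessary.

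With two or more queues, the genie's mean queue length is no longer enough. Suppose that a fixed matching has queue lengths with bounded time-averaged $p$-th moment. The minimax time-averaged regret against it vanishes if $p>\varphi=(1+\sqrt5)/2$ and stays bounded if $p=\varphi$. For Bernoulli$(1/2)$ arrivals, it does not vanish at $p=\varphi$ and it diverges for $1\le p<\varphi$.

## 1 Introduction

Bandit theory has a stochastic branch, in which rewards are i.i.d., and an adversarial branch, in which they are arbitrary. The queueing bandit of Krishnasamy et al. (2016) belongs to the first. Its arms are servers, and performance is measured by *queue-regret*, the excess of the learner's mean queue length over that of a genie using the best server. Because a stable queue forgets its past, queue-regret eventually decays like $1/t$, up to logarithmic factors.

That paper closes by asking what happens when service is adversarial and arrivals remain stochastic. It identifies two obstacles: defining stability, and defining the genie. For queues that empty regularly, it suggests a genie that chooses the best server for the current busy period.

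Later work on arbitrary service has mostly taken one of two routes. One proves regret bounds that grow with the horizon or with the learner's own longest busy period. Such bounds do not show that the learner's queue is short when the genie's is. The other assumes that some reference policy has spare capacity $\epsilon>0$ over prescribed windows.

We show that no such assumption is needed, because random arrivals supply it. A service sequence fixed in advance cannot follow the fluctuations of the arrivals. Wherever it keeps the mean queue near $q$, it must therefore have spare capacity of order $\sigma^2/q$. The learner can spend this capacity on learning without knowing $q$, even when $q$ varies arbitrarily over time.

### 1.1 Contributions

All upper bounds assume an empty initial state, service fixed in advance, and independent bounded arrivals with variance at least $\sigma^2$.

**One queue.** A single policy satisfies, at every horizon,
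$$\text{learner's average queue}\ \le\ \Gamma\,(1+\text{genie's average queue})$$
for each of the following genies (Theorems 1 and 3). The lower bounds use Bernoulli$(1/2)$ arrivals.

| The genie chooses the best server | $\Gamma$ achieved | $\Gamma$ necessary |
|---|---|---|
| once | $O(K/\sigma^2)$ | $\Omega(K)$ |
| for each time $t$ | $O(K^2/\sigma^2)$ | $\Omega(K)$ |
| for each candidate busy period | $e^{O(K/\sigma^2)}$ | $e^{\Omega(\sqrt K)}$ |

Thus the adversarial problem needs no definition of stability. A busy-period genie can be matched within a constant factor, although that factor cannot be polynomial in $K$.

**Several queues.** In a switch, the learner may have to decide which queue absorbs a burst before it knows which queue can later be drained. We show that this rules out any finite competitive ratio, even with full feedback. We then determine exactly which moment of the genie's queue restores a guarantee: the threshold is the golden ratio (Theorems 4–6 and Corollary 7). The genie is any fixed matching, and the queues may prefer the same server. Above the threshold, a policy that knows $p$ and the horizon has vanishing time-averaged regret.

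## 2 Related Work

**Stochastic queueing bandits.** After Krishnasamy et al. (2016), Stahlbuhk et al. (2021) obtained bounded cumulative regret by probing during idle slots. Freund et al. (2023) showed that the worst-case peak of time-averaged regret is $K/\epsilon$, up to a logarithm. Our Theorem 1(a) is essentially their lower bound read as a ratio.

**Adversarial service.** Walton (2014) related regret to queue length for non-stochastic input. Krishnakumar and Sinha (2025) proved queue-regret $\tilde O(\sqrt K\,T^{3/4})$. The closest work is Lee and Kim (2026). They start a fresh Exp3-IX instance within busy periods and obtain $\tilde O(\sqrt{KL_T})$, where $L_T$ is the learner's longest busy period. Our single-queue policy uses the same restarting idea. What is new is a bound in terms of the genie's queue alone. These two papers allow adversarial arrivals, for which Proposition 2 shows that such a bound is impossible.

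**Switch scheduling.** Yang et al. (2023) and Huang et al. (2023) stabilize multi-queue systems with unknown time-varying rates, assuming spare capacity and limited variation. Their reference policies may be randomized and time-varying, so neither their results nor ours imply the other.

**Borrowed techniques.** Our bandit subroutine combines the INF policy of Audibert and Bubeck (2010) with implicit exploration (Neu 2015). Lemma 9 is a non-stationary relative of Kingman's (1961) relation between mean queue length and spare capacity. Doubling budgets are standard for combining online algorithms (Azar et al. 1993), as is blocking for losses with memory (Arora et al. 2012). The lower bounds use the hidden-arm instance of Auer et al. (2002), a Hellinger inequality as in Foster et al. (2021), and a two-stage adversary in the spirit of Mannor et al. (2009).

## 3 Problem Setting

### 3.1 A Single Queue Model

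In slot $t$ the policy selects a server $\kappa(t)\in[K]$, where $K\ge2$, using past observations and private randomness. It observes the service $S(t)=R_{\kappa(t)}(t)$ and the arrival $A(t)$. The queue evolves as
$$Q(t)=\big(Q(t-1)+A(t)-S(t)\big)^+,\qquad Q(0)=0 .$$

**Assumption 1 (Oblivious service).** The *table* $(R_k(t))$ is a deterministic array with entries in $[0,1]$.

**Assumption 2 (Random arrivals).** The $A(t)\in[0,1]$ are independent, with arbitrary means $\lambda(t)$ and variances at least $\sigma^2>0$.

*Notation.* For a window $J=(s,t]=\{s+1,\dots,t\}$, write $X(J)=X(s,t]=\sum_{\tau\in J}X(\tau)$. Put
$$W(J)=A(J)-\lambda(J),\qquad D_k(J)=R_k(J)-\lambda(J),\qquad \overline X(T)=\frac1T\sum_{t\le T}\mathbb E X(t).$$
We call $D_k(J)$ the *surplus* of server $k$ on $J$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

Let $Q_k$ be the queue obtained by always using server $k$. Lindley's formula gives
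$$Q_k(t)=\max_{0\le s\le t}\big(A(s,t]-R_k(s,t]\big).$$
Here $s$ ranges over the possible starts of the current busy period. We formalize the busy-period genie by letting the server depend on that period:
$$G(t)=\max_{0\le s\le t}\Big(A(s,t]-\max_kR_k(s,t]\Big)\ \le\ \min_kQ_k(t).$$

### 3.2 The General Model: A Switch

There are $U\le K$ queues, and each slot uses a matching $M$, that is, an injection $[U]\to[K]$. The table $(R_{uk}(t))$ satisfies Assumption 1. Arrivals are independent across queues, and each queue satisfies Assumption 2. The policy observes service only on the links it schedules.

Let $Q_{uk}$ be the length of queue $u$ if it always uses server $k$. For a matching $M$ and $p\ge1$, define
$$\overline\Psi_M(T)=\sum_u\big(\overline Q_u(T)-\overline Q_{uM(u)}(T)\big),\qquad L_p(M,T)=\sum_{t\le T}\sum_uQ_{uM(u)}(t)^p .$$

## 4 The Single-Queue System

### 4.1 Lower Bounds

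**Theorem 1.** *Let arrivals be Bernoulli$(1/2)$. For every $K\ge2$, every integer $q\ge1$ and every policy, each of the following holds for some horizon $T$ and some $\{0,1\}$-valued table:*

*(a) $\overline Q(T)\ge cK\,\big(q+\min_k\overline Q_k(T)\big)$;*

*(b) $\overline Q(T)\ge c\,e^{c\sqrt K}\,\big(q+\overline G(T)\big)$.*

Since $q$ is arbitrary, a larger additive constant does not improve these ratios.

*Proof outline.* For (a), one good server is hidden among $K$. For (b), the servers are divided among order $\sqrt K$ time scales. At each scale a good server is hidden again before a search for it can pay off. The genie has a good server on every long window, while the learner profits at no scale. See Section 8.1.

The next result shows that the randomness of the arrivals is needed.

**Proposition 2.** *Let $K=2$ and $A(t)\equiv1/2$. For every policy and every $B>0$, there is a table for which some $Q_k(t)$ is eventually zero while $\mathbb EQ(t)\ge B$ for all large $t$.*

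### 4.2 Achieving a Constant Ratio

**Subroutine INF-IX$(n)$.** Set $\eta=n^{-1/2}$, $\gamma=(Kn)^{-1/2}$ and $\hat L=0\in\mathbb R^K$. In each of $n$ slots:

1. Let $w$ minimize $\langle w,\hat L\rangle-\frac2\eta\sum_i\sqrt{w_i}$ over the probability simplex.
2. Draw $\kappa\sim w$, observe its service $S$, and add $(1-S)/(w_\kappa+\gamma)$ to $\hat L_\kappa$.

**Algorithm 1.** Run fresh copies of INF-IX$(1)$, INF-IX$(2)$, INF-IX$(4),\dots$ in succession. Whenever a slot ends with an empty queue, begin again from INF-IX$(1)$.

The algorithm needs to know only $K$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $(b,\Gamma)$ be any one of the following pairs:*

*(i) $b(t)=\mathbb EQ_k(t)$ for a fixed $k$, and $\Gamma=CK/\sigma^2$;*

*(ii) $b(t)=\min_k\mathbb EQ_k(t)$, and $\Gamma=CK^2/\sigma^2$;*

*(iii) $b(t)=\mathbb EG(t)$, and $\Gamma=\exp(CK/\sigma^2)$.*

*Then Algorithm 1 satisfies, for every $T\ge1$,*
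$$\overline Q(T)\le\Gamma\,\big(1+\overline b(T)\big),\tag{1}$$
$$\mathbb EQ(T)\le\mathbb EG(T)+\min\Big\{\Gamma\big(1+\max_{t\le T}b(t)\big),\ C\sqrt{KT}\Big\}.\tag{2}$$

*Proof outline.* A copy of the subroutine that runs for $n$ slots loses about $\sqrt{Kn}$ units of service. If the genie's average queue over those slots is small compared with $\sqrt n$, some server has a surplus well above this loss (Lemma 9). The learner's busy period is then likely to end. Otherwise the genie's queue is large, and we charge the learner's excess to it. A recursion for the survival probabilities combines the two cases without losing a logarithm. See Section 7.1.

**Remark 1.** Inequality (2) covers both regimes described by Krishnasamy et al. (2016). In overload it gives the known square-root regret. If the genie's mean queue is bounded in time, so is the learner's.

**Remark 2.** By conditioning on the table, (1) extends to every random service process that is independent of the arrivals. Service may be Markov-modulated, long-range dependent or non-stationary, and no mixing parameter enters the bound.

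## 5 The Multi-Queue Network

Define
$$\alpha(p)=\frac{3p+2}{(p+1)^2},\qquad\text{so that}\qquad\alpha(p)-1=\frac{1+p-p^2}{(p+1)^2}.$$
Then $\alpha(1)=5/4$, and $\alpha(p)-1$ changes sign at $p=\varphi$.

### 5.1 A Lower Bound

**Theorem 4.** *Let $K\ge U\ge2$ and $p\in[1,2]$, and let arrivals be Bernoulli$(1/2)$. For all sufficiently large $T$ and every policy, there are a $\{0,1\}$-valued table and a matching $M$ with*
$$\mathbb E\big[L_p(M,T)^2\big]\le T^2\qquad\text{and}\qquad\overline\Psi_M(T)\ge c\,T^{\alpha(p)-1}.$$
*This holds even if the policy knows $T$ and sees the past service of every link.*

For $p=1$, the genie's average queue is at most $1$ while the learner's is at least $cT^{1/4}$.

*Proof outline.* A temporary shortage forces a backlog of order $x$ into one of two queues. The adversary then gives that queue spare capacity $\epsilon$ and serves the other at full rate. The learner pays $x^2/\epsilon$. The genie put its backlog in the other queue, and its $L_p$ is of order $x^{p+1}+x\epsilon^{-p-1}$. Balancing these two terms gives $\alpha(p)$. See Section 8.3.

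### 5.2 Achieving the Bound

A *stint* is an interval during which one matching is used. Within a stint we track virtual queues, which start from zero and follow
$$V_u(t)=\big(V_u(t-1)+A_u(t)-S_u(t)\big)^+ .$$

**Algorithm 2 (parameter $p$).** Start with budget $a=1$ and zero charge on every link. Repeat:

1. While no matching has all its charges below $a$, double $a$.
2. Start a stint with the first such matching in a fixed order.
3. After each slot, add $V_u(t)^p$ to the charge of the link serving queue $u$, for every $u$. End the stint when one of these charges reaches or exceeds $a$.

**Theorem 5.** *In the model of Section 3.2, let $p\in[1,\varphi]$. For every $T$ and every matching $M$, Algorithm 2 satisfies*
$$\sum_{t\le T}\sum_u\mathbb EQ_u(t)\le UT+\frac{CU^4K^3}{\sigma^2}\,\mathbb E\big(1+L_p(M,T)\big)^{\alpha(p)}.$$

By Theorem 4, the exponent is optimal for $U\ge2$ and $p<\varphi$.

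**Theorem 6.** *In the model of Section 3.2, let $p\in(\varphi,2]$ and put $\theta=(1-\alpha(p))(p-1)/(8p)>0$. There is a policy, depending on $p$ and $T$, such that for every table and every matching $M$,*
$$\overline\Psi_M(T)\le C'\,T^{-\theta}\Big(1+\frac{\mathbb EL_p(M,T)}T\Big),$$
*where $C'$ depends only on $U,K,\sigma$ and $p$.*

*Proof outline.* Each real queue is its virtual queue plus a backlog inherited from earlier stints. The budget controls the virtual queue. Random arrivals force the inherited backlog to drain, at a cost of order $a^{\alpha(p)}$ per stint (Lemma 10). When $\alpha(p)<1$ we can afford polynomially many stints, enough to run a bandit algorithm over the matchings. See Section 7.2.

Let $\mathcal R_p(T)$ be the infimum, over policies, of the supremum of $\overline\Psi_M(T)$ over all tables and matchings with $\mathbb EL_p(M,T)\le T$.

**Corollary 7.** *Fix $K\ge U\ge2$ and Bernoulli$(1/2)$ arrivals. As $T\to\infty$,*
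$$\mathcal R_p(T)\to\infty\ \text{ for }1\le p<\varphi,\qquad\mathcal R_\varphi(T)=\Theta(1),\qquad\mathcal R_p(T)\to0\ \text{ for }p>\varphi .$$

*Proof.* Theorem 4 gives the lower bounds for $p\le\varphi$, and the all-ones table shows that $\mathcal R_p\ge0$. The upper bounds are Theorem 5 with $\alpha(\varphi)=1$, and Theorem 6. For $p>2$, apply Theorem 6 with exponent $2$ and use $x^2\le1+x^p$. ∎

## 6 Discussion and Conclusion

Under random arrivals, a short queue for the genie certifies spare capacity. For one queue, the genie's mean queue length is enough for a guarantee that is uniform in the horizon. For a switch, a moment of order $\varphi$ is needed.

Three questions remain open. First, the dependence on $K$ is tight only for the fixed-server genie. Second, Theorem 6 concerns time-averaged rather than instantaneous regret, and we have not determined its best exponent. Third, we do not know whether the threshold remains $\varphi$ for a genie that shares time among several matchings.

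## 7 Proofs of the Upper Bounds

We use the Berry–Esseen theorem in the following form (Shevtsova 2010). Suppose that independent centered variables are bounded by $1$ in absolute value and have total variance $v$. Then the distribution function of their sum is uniformly within $1/\sqrt v$ of that of $N(0,v)$.

### 7.1 Proof of Theorem 3

**Lemma 8.** *For every table, server $k$ and $x\ge0$, INF-IX$(n)$ satisfies*
$$\mathbb P\Big[\max_{0\le m\le n}\sum_{t\le m}\big(R_k(t)-S(t)\big)>(6+2x)\sqrt{Kn}\Big]\le2e^{-x}.$$

*Proof.* Put $N=\sqrt{Kn}$. If $n<K$, the sum is at most $n\le N$, so assume $n\ge K$. Let $\ell_{t,i}=1-R_i(t)$. Let $w_t$ be the distribution used in slot $t$, let $\hat\ell_t$ be the increment of $\hat L$, and let $F_t$ be the minimum of the objective after $t$ slots.

Since $w_t$ is an interior minimizer, the objective after $t-1$ slots equals
$$F_{t-1}+\frac1\eta\sum_i\frac{(\sqrt{w_i}-\sqrt{w_{t,i}})^2}{\sqrt{w_{t,i}}}$$
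at each point $w$ of the simplex. We have $\hat\ell_t\ge0$ and $w_{t,i}-w_i\le2\sqrt{w_{t,i}}(\sqrt{w_{t,i}}-\sqrt{w_i})$. Maximizing a quadratic in each coordinate therefore gives
$$\langle w_t,\hat\ell_t\rangle\le F_t-F_{t-1}+\eta\sum_iw_{t,i}^{3/2}\hat\ell_{t,i}^2 .$$
Also $F_0=-2N$ and $F_m\le\sum_{t\le m}\hat\ell_{t,k}$. With $\omega_t=w_{t,\kappa(t)}$, we have $\ell_{t,\kappa(t)}-\langle w_t,\hat\ell_t\rangle\le\gamma/(\omega_t+\gamma)$. Hence
$$\sum_{t\le m}\big(R_k(t)-S(t)\big)\le2N+\sum_{t\le n}\xi_t+\sum_{t\le m}(\hat\ell_{t,k}-\ell_{t,k}),\qquad\xi_t=\frac\gamma{\omega_t+\gamma}+\frac{\eta\,\omega_t^{3/2}}{(\omega_t+\gamma)^2}.$$

Here $0\le\xi_t\le1+\eta\gamma^{-1/2}\le2$, and the conditional mean of $\xi_t$ is at most $\gamma K+\eta\sqrt K=2\sqrt{K/n}$. Using $e^y\le1+2y$ on $[0,1]$, we get $\mathbb E\exp(\sum_t\xi_t/N)\le e^4$. So $\sum_t\xi_t>(4+x)N$ has probability at most $e^{-x}$.

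For the last sum, put $y=\gamma\ell_{t,k}/w_{t,k}$. When $\kappa(t)=k$ we have $\gamma\hat\ell_{t,k}\le y/(1+y)\le\log(1+y)$. The conditional mean of $e^{\gamma\hat\ell_{t,k}}$ is thus at most $1+\gamma\ell_{t,k}$, so $\exp\big(\gamma\sum_{t\le m}(\hat\ell_{t,k}-\ell_{t,k})\big)$ is a supermartingale. Since $\gamma=1/N$, the last sum ever exceeds $xN$ with probability at most $e^{-x}$. ∎

For $s,j\ge0$, define the *phase* $I_{s,j}=\{s+2^j,\dots,s+2^{j+1}-1\}$. The next lemma turns a short genie queue into surplus. Write $\bar\Phi$ for the standard normal tail.

**Lemma 9.** *Let $H\ge1$. In cases (i), (ii) and (iii) of Theorem 3, respectively, put*
$$\rho=\frac{520H\sqrt K}{\sigma^2},\qquad\rho=\frac{520HK^{3/2}}{\sigma^2},\qquad\rho=\frac3{\sigma\,\bar\Phi\big((H\sqrt K+1)/\sigma\big)} .$$
*Let $n=2^j$, and suppose that*
$$\rho\sum_{\tau\in I_{s,j}}(1+b(\tau))\le n^{3/2}.\tag{3}$$
*Then $D_k(s,\tau]\ge H\sqrt{Kn}$ for some server $k$ and some $\tau\in I_{s,j}$.*

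*Proof. Cases (i) and (ii).* Let $h=1$ and $h=K$, respectively. Put $q=\frac2n\sum_{\tau\in I_{s,j}}(1+b(\tau))$, so that $2\le q\le2\sqrt n/\rho$. At least half the slots of the phase have $b(\tau)\le q$. Hence, for some $k$, at least $n/(2h)$ of them have $\mathbb EQ_k(\tau)\le q$. Call these slots *good*.

Let $\nu=\lceil64q^2/\sigma^2\rceil\le65q^2/\sigma^2$. Let $J$ be any window of at least $\nu$ slots that ends at a good slot $\tau$. The variance $v$ of $W(J)$ is at least $64q^2$, and $\mathbb EW(J)^4\le3v^2+v\le4v^2$. Hölder's inequality gives
$$\mathbb EW(J)^+=\tfrac12\,\mathbb E|W(J)|\ge\frac{v^{3/2}}{2\,(\mathbb EW(J)^4)^{1/2}}\ge\frac{\sqrt v}4\ge2q .$$
On the other hand, $Q_k(\tau)\ge(W(J)-D_k(J))^+\ge W(J)^+-D_k(J)^+$. Taking expectations shows that $D_k(J)\ge q$.

Let $\tau_0=s$, and let $\tau_1<\dots<\tau_m$ be every $\nu$-th good slot. Since $n/(2h)\ge\rho^2q^2/(8h)\ge\nu$, we have $m\ge n/(4h\nu)$. Adding the surpluses of the windows $(\tau_{i-1},\tau_i]$ gives
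$$D_k(s,\tau_m]\ge mq\ge\frac{\sigma^2n}{260hq}\ge\frac{\sigma^2\rho\sqrt n}{520h}=H\sqrt{Kn}.$$

*Case (iii).* By (3), $\sqrt n\ge\rho$, and some $\tau\in I_{s,j}$ has $\mathbb EG(\tau)\le\sqrt n/\rho$. The window $J=(s,\tau]$ has at least $n$ slots. If $\max_kD_k(J)<H\sqrt{Kn}$, the Berry–Esseen theorem gives
$$\mathbb EG(\tau)\ge\sqrt n\;\mathbb P\big[W(J)>(H\sqrt K+1)\sqrt n\big]\ge\sqrt n\Big(\frac3{\sigma\rho}-\frac1{\sigma\sqrt n}\Big)>\frac{\sqrt n}\rho ,$$
a contradiction. ∎

*Proof of Theorem 3.*

**Step 1: Independent copies.** For every pair $(s,j)$, imagine a copy of INF-IX$(2^j)$ run on $I_{s,j}$ with its own random seed. Let $S^s(t)$ be the service it obtains. This depends only on the table and on that seed. Algorithm 1 can be realized by using $S^s(t)$ in slot $t$, where $s$ is the last time before $t$ at which the queue was empty. Define
$$E_{s,j}=\{Q(s)=0,\ Q(\tau)>0\text{ for }s<\tau<s+2^j\},\qquad\pi_{s,j}=\mathbb P[E_{s,j}].$$

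Let $\sqrt{K2^j}\,Z^k_{s,j}$ be the largest sum of $A-\lambda+R_k-S^s$ over an initial segment of $I_{s,j}$, the empty segment included. It depends only on seed $(s,j)$ and the arrivals in $I_{s,j}$. It is therefore independent of $E_{s,j}$.

By Lemma 8 and Hoeffding's maximal inequality, $\mathbb P[Z^k_{s,j}>x]\le Ce^{-x/C}$. We can thus fix an absolute constant $z\ge1$ such that $x_m=z2^{m/4}$ satisfies
$$\mathbb P[Z^k_{s,j}>x_m]\le8^{-m-1},\qquad\mathbb E(Z^k_{s,j}-x_m)^+\le8^{-m}\qquad(m\ge0).\tag{4}$$
Put $H=7z$, so that $\sum_m2^{-m/2}x_m<H$. Take $\rho$ from Lemma 9. In each of the three cases, $C\sqrt K\rho$ is at most a factor $\Gamma$ of the stated form.

Set $Y^k_{s,j}=\sum_{i\le j}2^{(i-j)/2}Z^k_{s,i}$. For every $k$ and every $\tau\in I_{s,j}$,
$$A(s,\tau]-S^s(s,\tau]\le\sqrt{K2^j}\,Y^k_{s,j}-D_k(s,\tau].\tag{5}$$

**Step 2: Survival probabilities.** Call $I_{s,j}$ *light* if (3) holds, and *heavy* otherwise. This classification is deterministic.

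Suppose that $I_{s,j}$ is light, and take $k$ and $\tau$ from Lemma 9. On $E_{s,j+1}$, the left side of (5) equals $Q(\tau)>0$, so $Y^k_{s,j}>H$. Hence $Z^k_{s,i}>x_{j-i}$ for some $i\le j$. Since $E_{s,j+1}\subseteq E_{s,i}$, independence and (4) give
$$\pi_{s,j+1}\le\sum_{i\le j}8^{\,i-j-1}\pi_{s,i}.$$

Let $\beta_{s,j}=\pi_{s,j}$ if $j=0$ or $I_{s,j-1}$ is heavy, and let $\beta_{s,j}=0$ otherwise. In all cases $\pi_{s,j}\le\beta_{s,j}+\sum_{i<j}8^{i-j}\pi_{s,i}$. Induction on $j$ yields
$$\pi_{s,j}\le\sum_{i\le j}4^{i-j}\beta_{s,i}.$$
Now use $Z^k_{s,i}\le x_{j-i}+(Z^k_{s,i}-x_{j-i})^+$, together with independence and (4). For every $k$,
$$\mathbb E\big[\mathbf 1_{E_{s,j}}Y^k_{s,j}\big]\le H\pi_{s,j}+\sum_{i\le j}8^{i-j}\pi_{s,i}\le(H+2)\sum_{i\le j}4^{i-j}\beta_{s,i}.\tag{6}$$

**Step 3: The queue at time $t$.** For each $s<t$, choose the server $k$ that maximizes $R_k(s,t]$. This choice is deterministic, and $-D_k(s,t]\le\mathbb EG(t)$.

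If $s$ is the last empty time before $t$ and $t\in I_{s,j}$, then $E_{s,j}$ occurs and $Q(t)=(A(s,t]-S^s(s,t])^+$. So (5) and (6) give
$$\mathbb EQ(t)-\mathbb EG(t)\le C\sqrt K\sum_j\ \sum_{s:\,t\in I_{s,j}}\ \sum_{i\le j}2^{j/2}4^{i-j}\beta_{s,i}.\tag{7}$$

**Step 4: Proof of (1).** Sum (7) over $t\le T$. A pair $(s,j)$ appears at most $2^j$ times, and only if $s+2^j\le T$. Since $\sum_{j\ge i}2^{3j/2}4^{i-j}\le4\cdot2^{3i/2}$, the total is at most
$$C\sqrt K\sum_{s+2^i\le T}2^{3i/2}\beta_{s,i}.$$
The terms with $i=0$ add up to at most $T$. For $i\ge1$, the definition of a heavy phase gives
$$2^{3i/2}\beta_{s,i}\le2^{3/2}\rho\;\mathbb E\Big[\mathbf 1_{E_{s,i}}\sum_{\tau\in I_{s,i-1}}(1+b(\tau))\Big].$$
On $E_{s,i}$, the algorithm actually executed all of phase $I_{s,i-1}$. On each sample path these executed phases are disjoint subsets of $[T]$. The total is therefore at most $C\sqrt K\rho\sum_{\tau\le T}(1+b(\tau))$. Since $\mathbb EG\le b$, this proves (1).

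**Step 5: Proof of (2).** Take $t=T$ in (7). If $E_{s,i}$ and $E_{s',i}$ both occur and $s<s'$, then $s'-s\ge2^i$. For fixed $j\ge i$, the index $s$ ranges over at most $2^j$ consecutive values, so $\sum_s\beta_{s,i}\le2^{j-i}$.

A nonzero term requires both $2^i\le T$ and $2^{i/2}\le\sqrt2\,\rho\,(1+\max_{\tau\le T}b(\tau))$. Let $i^*$ be the largest such $i$. The right side of (7) is at most
$$C\sqrt K\sum_{i\le i^*}2^{i/2}\sum_{j\ge i}2^{(i-j)/2}\le16\,C\sqrt K\,2^{i^*/2},$$
which proves (2). ∎

### 7.2 Proofs of Theorems 5 and 6

Write $\alpha=\alpha(p)$. Within a stint, call $\Lambda_u=Q_u-V_u$ the *inherited backlog*.

**Lemma 10.** *Let $p\in[1,2]$. Consider a stint that begins after a stopping time $r$, and a number $a\ge1$ known at time $r$. Suppose the stint ends no later than the first slot at which its running sum of $V_u^p$ is at least $a$ for some $u$. Put $y=a^{1/(p+1)}$. Then for each $u$:*

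*(a) Throughout the stint, $V_u\le3y$, $\;V_u^p\le9a$, and $0\le\Lambda_u\le Q_u(r)$.*

*(b) If $Q_u(r)\le hy$ with $h\ge1$, then the sum of $\Lambda_u$ over the stint has conditional mean at most $C\sigma^{-2}h^2a^\alpha$, given the history up to $r$.*

*Proof.* (a) Suppose that $V_u=v$ at some slot before the last one. The virtual queue starts at zero and rises by at most $1$ per slot, so
$$a>\sum_{i\ge0}\big((v-i)^+\big)^p\ge\frac{v^{p+1}}{p+1}.$$
Thus $v\le2y$, and in the last slot $V_u\le2y+1\le3y$. It follows that $V_u^p\le9a$.

Let $e(t)=(S_u(t)-A_u(t)-V_u(t-1))^+$ be the service that the virtual queue leaves unused. The two queue recursions give $\Lambda_u(t)=(\Lambda_u(t-1)-e(t))^+$. Therefore
$$\Lambda_u(t)=\big(Q_u(r)-e(r,t]\big)^+.\tag{8}$$

(b) Condition on the history up to $r$, and imagine that $V_u$ continues forever on the same link $(u,k)$. Put $q=y^{p/(p+1)}\in[1,y]$. Then $a/q^p=yq$ and $y^2q=a^\alpha$. Divide the time after $r$ into segments of $2\nu$ slots, where $\nu=\lceil144q^2/\sigma^2\rceil$.

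In the segment that begins after time $r'$, put
$$X(t)=V_u(r')+A_u(r',t]-R_{uk}(r',t],\qquad\text{so that}\qquad V_u(t)=X(t)+e(r',t].$$
For each $t$ in the second half of the segment, the Berry–Esseen theorem gives
$$\mathbb P\big[\,|X(t)|\le q\ \big|\ \text{history up to }r'\big]\le\frac{3q}{\sigma\sqrt\nu}\le\frac14 .$$
By Markov's inequality, with conditional probability at least $1/2$, at least $\nu/2$ of these slots have $|X(t)|>q$. Call such a segment *effective*.

In an effective segment, either some $X(t)<-q$ or at least $\nu/2$ slots have $X(t)>q$. In the first case the unused service in the segment exceeds $q$. In the second case the segment adds at least $\nu q^p/2$ to the sum of $V_u^p$.

After $\lceil hy/q\rceil+\lceil2a/(\nu q^p)\rceil$ effective segments, either $\Lambda_u=0$ by (8) or the stint has ended. The expected number of slots of the stint with $\Lambda_u>0$ is therefore at most
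$$4\nu\Big(\frac{hy}q+\frac{2a}{\nu q^p}+2\Big)\le C\sigma^{-2}hyq .$$
Multiplying by $\Lambda_u\le hy$ completes the proof. ∎

*Proof of Theorem 5.* Every stint of Algorithm 2 satisfies the hypothesis of Lemma 10, with $a$ its budget. Each completed stint raises some charge from below $a$ to at least $a$. So at most $UK$ stints share any one budget.

While queue $u$ uses server $k$, monotonicity of the recursion gives $V_u\le Q_{uk}$. Up to time $T$, every link of $M$ therefore has charge at most $L_p(M,T)$. A budget is doubled only when some link of $M$ has reached it. Hence every budget used by time $T$ is at most
$$a^*=1+2L_p(M,T).\tag{9}$$
By Lemma 10(a), every charge is at most $10a^*$. Since $V_u\le1+V_u^p$,
$$\sum_{t\le T}\sum_uV_u(t)\le UT+10UKa^*.$$

A stint with budget $a'$ raises $Q_u$ by at most $3(a')^{1/(p+1)}$. Summing over earlier stints, at the start of a stint with budget $a$ we have
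$$Q_u\le3UK\,a^{1/(p+1)}\sum_{m\ge0}2^{-m/3}\le15UK\,a^{1/(p+1)}.$$
Apply Lemma 10(b) with $h=15UK$. The inherited backlogs of all queues, summed over this stint, have conditional mean at most $C\sigma^{-2}U^3K^2a^\alpha$.

Whether a stint begins by slot $T$ is known at its start. The sum of $a^\alpha$ over these stints is at most $2UK(a^*)^\alpha$. Take expectations, add the virtual part, and use $\alpha\ge1$. ∎

*Proof of Theorem 6.* In this proof, constants may depend on $U,K,\sigma$ and $p$. Put
$$m=\lceil T^{(1-\alpha)/4}\rceil,\qquad n=\lceil T/m\rceil,\qquad B=\sqrt m,\qquad\bar f=40UKnB^{1/p}.$$
Note that $mn\le2T$. Divide $[T]$ into at most $m$ blocks of at most $n$ slots.

*The policy.* In block $j$, select a matching $M'$ and start a stint with it. If the running sum of $V_u^p$ reaches $Bn$ for some $u$, end that stint and run a fresh copy of Algorithm 2 for the rest of the block. Any stint in progress ends with its block.

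Let $f_j(M')$ be the resulting sum of all virtual queues over block $j$, and let $\hat f_j=\min\{f_j,\bar f\}$. Select the matchings by INF-IX$(m)$, with one arm for each matching and with reward $1-\hat f_j(M')/\bar f$. Virtual queues restart in every block. Hence, given the arrivals, these rewards form a deterministic table.

*The virtual queues.* Let $g_j$ be the contribution of block $j$ to $L=L_p(M,T)$. As in (9), the budgets of Algorithm 2 in this block are at most $1+2g_j$. For every $M'$, the sum of $V_u^p$ over the block and over the queues is then at most
$$10UBn+10UK(1+2g_j)\le20UK(Bn+g_j).$$
Hölder's inequality gives $f_j(M')\le20UKn\,(B+g_j/n)^{1/p}$. There are two cases.

- If $g_j<Bn$, then $f_j=\hat f_j$ for every matching. Moreover, a stint with $M$ lasts the whole block, so $f_j(M)$ is at most the sum of $\sum_uQ_{uM(u)}$ over the block.
- If $g_j\ge Bn$, then $f_j(M')\le40UKB^{1/p-1}g_j$ for every $M'$.

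By Lemma 8, the expected regret against $M$ for the losses $\hat f_j$ is at most $C\bar f\sqrt m\le CB^{1/p-1}T$. Combining this with the two cases,
$$\mathbb E\sum_{t\le T}\sum_u\big(V_u(t)-Q_{uM(u)}(t)\big)\le CB^{1/p-1}(T+\mathbb EL)\le CT^{-\theta}(T+\mathbb EL).$$

*The inherited backlogs.* Since $L\le UT^3$, there are at most $N=Cm\log(2T)$ stints. Assign budget $Bn$ to the first stint of each block. Apply Lemma 10 to each stint, taking for $a$ the largest budget so far, including the current one. Then $a\le3T+2L$, and part (a) allows $h=3N$. By part (b) and concavity,
$$\mathbb E\sum_{t\le T}\sum_u\Lambda_u(t)\le CN^3(T+\mathbb EL)^\alpha\le CT^{-(1-\alpha)/4}\log^3(2T)\,(T+\mathbb EL).$$
Since $\theta<(1-\alpha)/4$, adding the last two bounds and dividing by $T$ proves the theorem. ∎

## 8 Proofs of the Lower Bounds

### 8.1 Proof of Theorem 1

We use random tables. If a linear inequality between the learner's and the genie's mean queues holds on average over the table, then it holds for some deterministic table.

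A *hidden block* with parameters $(m,n,\delta)$ consists of $m$ servers over at most $n$ consecutive slots. One of these servers, chosen uniformly, offers i.i.d. Bernoulli$(\frac12+\delta)$ service. The others offer i.i.d. Bernoulli$(\frac12-\delta)$ service. The block is independent of the rest of the table and of the arrivals.

**Lemma 11.** *Suppose that $m\ge32$, $\delta\le1/4$ and $n\delta^2\le m/625$. Let $N$ be the number of slots of a hidden block in which the policy uses one of its servers. Then the sum of $\frac12-S(t)$ over those slots has mean at least $\delta\,\mathbb EN/2$.*

*Proof.* Condition on the arrivals, the policy's seed and the rest of the table. Let $P_k$ be the law of the observations when server $k$ is the hidden one. Let $P_0$ be their law when all $m$ means are $\frac12-\delta$. Let $N_k$ count the uses of server $k$ in the block.

The chain rule for relative entropy gives
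$$\sum\big(\sqrt{P_0}-\sqrt{P_k}\big)^2\le\mathrm{KL}(P_0\|P_k)\le16\delta^2\,\mathbb E_0N_k .$$
Pointwise, $P_k\le2P_0+2(\sqrt{P_0}-\sqrt{P_k})^2$, and the same holds with $P_0$ and $P_k$ exchanged. Since $N_k\le N\le n$, with $\zeta=32n\delta^2$ we obtain
$$\mathbb E_kN_k\le(2+\zeta)\,\mathbb E_0N_k,\qquad\mathbb E_0N\le2\,\mathbb E_kN+\zeta\,\mathbb E_0N_k .$$
Our hypotheses give $16+9\zeta\le m$. Summing over $k$,
$$\sum_k\mathbb E_kN_k\le(2+\zeta)\,\mathbb E_0N\le\frac{m-\zeta}8\,\mathbb E_0N\le\frac14\sum_k\mathbb E_kN .$$
The mean in question is $\frac\delta m\sum_k\mathbb E_k[N-2N_k]$, which is at least $\delta\,\mathbb EN/2$. ∎

For $K$ below any absolute constant, both parts follow from the all-zero table with $T=4q$, after decreasing $c$. So assume that $K$ is large.

*Part (a).* Use one hidden block with $m=K$, $\delta=1/(25q)$ and $n=T=Kq^2$. Applying Lemma 11 to its first $t$ slots gives
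$$\mathbb EQ(t)\ge\mathbb E\big[A(0,t]-S(0,t]\big]\ge\delta t/2 .$$
Hence $\overline Q(T)\ge Kq/100$. The hidden server's queue is a birth–death chain started at zero. Its mean is at most its stationary mean, $(1-2\delta)/(4\delta)\le7q$. This proves (a) with ratio $K/800$.

*Part (b).* Put $m=\lfloor\sqrt K\rfloor$ and $d=\lfloor m/5000\rfloor\ge1$, and let
$$n_i=4^imq^2,\qquad\delta_i=\frac1{25\cdot2^iq},\qquad T=\frac{n_d}2 .$$
Give each level $i=1,\dots,d$ two groups of $m$ servers. The remaining servers always offer zero. For the first group of level $i$, cut time at the multiples of $n_i$. For the second group, shift these cuts by $n_i/2$. Make each piece an independent hidden block with parameters $(m,n_i,\delta_i)$.

Apply Lemma 11 to all blocks, truncated at time $t$. Since $\delta_i\ge\delta_d$, and each use of a remaining server loses $1/2$, we get $\mathbb EQ(t)\ge\delta_dt/2$. Thus
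$$\overline Q(T)\ge\frac{\delta_dT}4=\frac{2^dmq}{200}.$$

To bound $\mathbb EG(t)$, condition on the hidden servers and group the windows ending at $t$ by their length $n$.

For $n\le n_0/2$, use one fixed server of level $1$. The increments $A-R_k$ are independent, with mean at most $\delta_1$ and variance at most $1/2$. By Doob's inequality, these windows contribute at most $\delta_1n_0/2+\sqrt{n_0}\le mq/2$.

For $n_i/8<n\le n_i/2$, all the windows lie in a single block of level $i$. Let $k$ be its hidden server, and let $X_n=A(t-n,t]-R_k(t-n,t]$. By Hoeffding's lemma, $\exp(2\delta_iX_n+\delta_i^2n)$ is a supermartingale in $n$ while the window stays in that block. Over the stated range of $n$, therefore,
$$\mathbb P\big[\max_nX_n>x\big]\le e^{-2\delta_ix-m/5000}.$$
Level $i$ thus contributes at most $e^{-m/5000}/(2\delta_i)$. The sum over all levels is at most $25q\,2^de^{-m/5000}\le25q$.

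It follows that $q+\mathbb EG(t)\le mq$ for all $t\le T$. This proves (b) with ratio $2^d/200$. ∎

### 8.2 Proof of Proposition 2

Fill the first $n$ slots of the table with independent fair bits. Under any policy the service received consists of independent fair bits, so $\mathbb EQ(n)=\mathbb EQ_1(n)$. With $x=\min\{Q_1(n),Q_2(n)\}$,
$$\mathbb E[Q(n)-x]=\tfrac12\,\mathbb E|Q_1(n)-Q_2(n)| .$$
The variables $Q_k(n)/\sqrt n$ are independent, and by Donsker's theorem they have a non-degenerate limit law. So the right side tends to infinity. Choose $n$ and a realization of the bits for which $\mathbb EQ(n)-x\ge B$.

Now let both servers offer $1$ for $2x$ slots and $1/2$ thereafter. The better server's queue reaches zero and stays there. The learner's queue never falls below $Q(n)-x$. ∎

### 8.3 Proof of Theorem 4

Let $c_0\in(0,1)$ be a small absolute constant, and put
$$x=\lfloor(c_0T)^{1/(p+1)}\rfloor,\qquad\epsilon=x^{-p/(p+1)},\qquad n=\Big\lfloor\frac x{16\epsilon}\Big\rfloor .$$
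For large $T$ we have $\epsilon\le1/4$ and $x+n\le x/\epsilon\le T$.

All links offer $1$ until time $T-x-n$, so all queues are empty at that time. Renumber the remaining slots as $1,\dots,x+n$. The links of queues $u>2$ continue to offer $1$, and these queues stay empty. Define
$$r(t)=\big\lfloor(\tfrac12+\epsilon)t\big\rfloor-\big\lfloor(\tfrac12+\epsilon)(t-1)\big\rfloor\in\{0,1\}.$$
Its sum over any window $J$ is within $1$ of $(\frac12+\epsilon)|J|$.

*The learner.* For $t\le x$, set $R_{11}=R_{21}=r$, and let all other links of queues $1$ and $2$ offer zero. Server $1$ serves only one queue at a time, so
$$\mathbb E[Q_1(x)+Q_2(x)]\ge x-(\tfrac12+\epsilon)x\ge x/4 .$$
Relabel the two queues so that $\mathbb EQ_1(x)\ge x/8$. This choice depends on the policy but not on any random outcome, so the table remains deterministic.

For $x<t\le x+n$, set $R_{11}=r$ and $R_{22}=1$, and let the other links of these two queues offer zero. Throughout this stage,
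$$\mathbb EQ_1(t)\ge x/8-\epsilon n-1\ge x/16-1 .$$
The learner's mean queue lengths therefore sum to at least $cx^2/\epsilon$.

*The genie.* Let $M(u)=u$. We have
$$Q_{11}(t)\le1+\max_{0\le s\le t}\big(A_1(s,t]-(\tfrac12+\epsilon)(t-s)\big).$$
Hoeffding's lemma and the maximal inequality give $\mathbb P[Q_{11}(t)>1+v]\le e^{-8\epsilon v}$.

The queue $Q_{22}$ never exceeds $x$. After time $x$ it never rises, and while positive it falls by one in every slot without an arrival. It is thus positive for at most $x+\tau$ slots, where $\tau$ is the waiting time for $x$ slots without an arrival. This time satisfies $\|\tau\|_2\le3x$.

By Minkowski's inequality, for every $p'\in[1,2]$,
$$\|L_{p'}(M,T)\|_2\le C\big(x\,\epsilon^{-p'-1}+x^{p'+1}\big).$$
For $p'=p$, the right side is $2Cx^{p+1}$, which is at most $T$ if $c_0$ is small. For $p'=1$, it is $o(x^2/\epsilon)$, because $\epsilon\to0$ and $\epsilon x\to\infty$. Hence, for large $T$,
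$$T\,\overline\Psi_M(T)\ge\frac{c\,x^2}{2\epsilon}=\frac c2\,x^{(p+1)\alpha(p)}\ge c'\,T^{\alpha(p)} .\qquad∎$$
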